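# Beurling–Malliavin densities and the sampling rate of consistent wavelet reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poon's consistent $\ell^1$ scheme recovers $N$ wavelet coefficients from $\mathcal O(N)$ equispaced Fourier samples, with a constant that depends on the spacing. We ask which other frequencies can be used, and how many are needed. We work with exact samples, at arbitrary real frequencies, of a function on an interval of length $a$. Our hypotheses on the basis cover the Haar, periodized Daubechies and boundary-adapted Daubechies wavelets.

For finite sets of frequencies, we bound the number of recovered coefficients from above and below by a finite version of the Beurling–Malliavin sum. For every sequence of frequencies and every class of growth rates closed under composition, this yields a critical length. Below that length the sampling rate lies in the class, and above it no method achieves the same guarantee at such a rate. For linear rates the critical length is an explicit density of Pólya type. We also show that, for spacings at most a fixed fraction of the Nyquist spacing, Poon's constant can be taken independent of the spacing. Finally, for large $M$, any $M$ frequencies in $[-\theta M/a,\theta M/a]$ recover at least a fixed multiple of $M$ coefficients if $\theta<\theta_*=0.2109\ldots$. For $\theta>\theta_*$, some such sets recover only boundedly many.

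*Keywords:* Generalized sampling, Wavelets, Nonuniform sampling, Beurling–Malliavin density

*MSC:* 94A20, 42C40, 42A65, 30D15

## 1 Introduction

By the Shannon–Nyquist theorem, a function on an interval of length $a$ is determined by its Fourier transform on the grid $\epsilon\mathbb Z$ whenever $\epsilon\le 1/a$. Generalized sampling turns finitely many such samples into an approximation in another basis, typically a wavelet basis. Its efficiency is measured by a sampling rate, the number of samples needed to obtain the first $N$ coefficients.

In this paper we study how the sampling rate of one such scheme depends on where the samples are taken.

### 1.1 Existing approaches to generalized sampling

The consistent reconstructions of Unser and Aldroubi [15] solve a square linear system, which may be badly conditioned. Adcock and Hansen [3] replaced it by an overdetermined one. For wavelets, stable recovery then takes a number of samples of order $N/\epsilon$ [4]. Nonuniform samples were treated in [1, 2]. There, a bandwidth proportional to the wavelet scale is shown to suffice under a Nyquist-type condition on the gaps, and no smaller power of the scale does. In this theory the decisive quantities are the bandwidth and the largest gap.

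Poon [14] restored consistency by minimizing the $\ell^1$ norm of the coefficients over all expansions that match the samples exactly. For sufficiently smooth wavelets and rational $\epsilon<1/a$, she proved that $CN$ consecutive samples recover $N$ coefficients, stably under $\ell^1$ perturbations of the signal. The constant $C$ depends on $\epsilon$. Her proof controls the energy of a wavelet expansion outside the sampled band, so it needs that band to be wide.

### 1.2 Main results and overview

A scheme that matches the samples exactly need not obey the restrictions that apply to least squares. It is therefore natural to ask *which sequences of frequencies give this scheme a linear sampling rate, and what determines the rate when it is not linear.*

We answer both questions, for exact samples and apart from the critical length itself. What matters is the presence, at many scales, of long intervals containing more samples than the Nyquist count.

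- Theorem 2.2 makes this precise for finite sets.
- Theorem 2.3 gives the critical length for each class of rates, with an explicit formula in the linear case.
- Corollary 2.4 removes the dependence on $\epsilon$ from Poon's constant.
- Theorem 2.5 finds the widest band in which the positions of the samples do not affect the order of the rate.

Section 3 gives a consequence for approximation by exponentials. The proofs are in Sections 4 and 5, and Section 6 gives a sequence whose rate is polynomial but not linear.

### 1.3 Completeness of exponentials and related works

For a discrete set $\Lambda\subset\mathbb R$, let $D_{BM}(\Lambda)$ be the supremum of those $d$ for which there are disjoint bounded intervals $J_k$ with
$$\#(\Lambda\cap J_k)\ge d|J_k|,\qquad \sum_k\frac{|J_k|^2}{1+\operatorname{dist}(0,J_k)^2}=\infty. \tag{1.1}$$
We use the following theorem of Beurling and Malliavin [5]; see also [12] and [13, §1.1].

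**Theorem 1.1.** *The functions $e^{2\pi i\lambda t}$, $\lambda\in\Lambda$, are complete in $L^2$ on every interval shorter than $D_{BM}(\Lambda)$, and incomplete on every longer one.*

This theorem gives no rate, and it says nothing about finite sets. Rates for systems with real exponents are the subject of Müntz–Jackson theory; see for instance [10].

We borrow several tools. Jensen's formula on ellipses and the rounding of a counting function are classical in this area [12]. Our Lemma 4.4 extracts a uniform statement from Theorem 1.1 by contradiction, much as Bourgain and Dyatlov [6] did for the multiplier theorem. The null space argument is standard [7]. The constant in Theorem 2.5 comes from an extremal problem solved by Eremenko and Yuditskii [9].

### 1.4 Notation

Let $I=[-a/2,a/2]$. Functions on $I$ are extended by zero, and $\hat f(z)=\int f(t)e^{-2\pi izt}\,dt$. Frequencies are real and distinct. We write $\mathcal B_b$ for the set of entire functions with $|F(z)|\le e^{\pi b|\operatorname{Im}z|}$. The transform of a measure on $I$ with total variation at most $1$ belongs to $\mathcal B_a$.

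Constants $c,C>0$ may depend on the basis and on fixed parameters such as $a,b,d,\theta$, but never on $r$, $M$ or $N$. They depend on the frequencies only where one sequence has been fixed.

## 2 The sampling rate for arbitrary frequencies

### 2.1 The wavelet reconstruction space

Let $(w_k)_{k\ge1}$ be orthonormal in $L^2(I)$. Let $\mathcal W$ consist of the functions $f=\sum x_kw_k$ with $\|f\|_{\mathcal W}:=\sum|x_k|<\infty$. Let $P_N$ keep the first $N$ terms, and put $P_N^\perp f=f-P_Nf$. We assume throughout that, for some $A$ and all $N,k,\tau$,

**(W1)** $\sum_{k\le N}|w_k|\le A\sqrt N$ almost everywhere;

**(W2)** $\|w_k(\cdot+\tau)-w_k\|_{L^1}\le A|\tau|^{1/2}$.

For the negative results we also assume

**(W3)** $(w_k)$ is a basis of $L^2(I)$, and $\sum_{k>N}|\langle g,w_k\rangle|\le AN^{-1/2}\|g'\|_{L^1}$ for all $N\ge1$ and all $g\in C^1(\mathbb R)$ supported in $I$.

All three hold for the Haar basis and for periodized or boundary-adapted [8] Daubechies bases, ordered by scale. Indeed, the functions at level $j$ have size $\mathcal O(2^{j/2})$ and boundedly overlapping supports of length $\mathcal O(2^{-j})$. This gives (W1), and it gives (W3) because the wavelets have mean zero. The decay $|\hat\phi(\xi)|+|\hat\psi(\xi)|\le C/(1+|\xi|)$ gives an $L^2$ modulus of continuity $\mathcal O(|\tau|^{1/2})$. Compact support and dilation then give (W2). Cutting a wavelet at an endpoint adds only $\mathcal O(2^{j/2}\min(|\tau|,2^{-j}))$.

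The Daubechies systems with zero boundary conditions in [14, §2.3] also satisfy (W1) and (W2). For them, $a$ is the length called $T_1+T_2$ there.

Given $f\in\mathcal W$ and a finite set $\Omega\subset\mathbb R$, the scheme is
$$\min_{g\in\mathcal W}\|g\|_{\mathcal W}\quad\text{subject to}\quad \hat g(\omega)=\hat f(\omega),\quad\omega\in\Omega. \tag{2.1}$$
Minimizers exist by weak-$*$ compactness, since $\hat w_k(\omega)\to0$ as $k\to\infty$.

**Definition 2.1.** The set $\Omega$ *resolves* $N$ if, for every $f\in\mathcal W$, every minimizer $g$ of (2.1) satisfies
$$\|g-f\|_{\mathcal W}\le6\|P_N^\perp f\|_{\mathcal W}.$$
For a sequence $(\omega_k)$, taken in any order, put $\Omega_M=\{\omega_1,\dots,\omega_M\}$. Its *sampling rate* $\Theta(N)$ is the least $M_0$ such that $\Omega_M$ resolves $N$ for all $M\ge M_0$. It is $\infty$ if there is no such $M_0$.

This is the guarantee of [14, Theorem 2.3]. It implies exact recovery of every combination of $w_1,\dots,w_N$, and $\ell^1$ stability at these functions in the sense of [14]. To compare with other methods, we also consider arbitrary maps $\Delta:\mathbb C^\Omega\to\mathcal W$ such that, for some $K\ge1$,
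$$\|\Delta(\hat f|_\Omega)-f\|_{\mathcal W}\le K\|P_N^\perp f\|_{\mathcal W},\qquad f\in\mathcal W. \tag{2.2}$$

### 2.2 Main results

Identify the interval $[x-y,x+y]$ with the point $(x,y)$ of the upper half-plane. For $d,r>0$, define
$$T_d(\Omega)=\{(x,y):y>0,\ \#(\Omega\cap[x-y,x+y])\ge2dy\},$$
$$B_d(\Omega,r)=\iint_{T_d(\Omega)}\frac{dx\,dy}{r^2+x^2+y^2}.$$
Thus $B_d$ is a weighted area of the family of intervals on which $\Omega$ has density at least $d$. It increases with $\Omega$ and decreases with $d$ and $r$.

**Theorem 2.2.** *Let $\Omega\subset\mathbb R$ be finite and let $r\ge1$.*

*(i) For each $d>a$ there is a constant $C$, independent of $\Omega$ and $r$, such that if $B_d(\Omega,r)\ge C$, then $\Omega$ resolves every $N\le r/C$.*

*(ii) Assume (W3). For each $0<d<a$ there is a constant $C$, independent of $\Omega$ and $r$, such that if $B_d(\Omega,r)\le1/C$, then (2.2) can hold only for $N\le CK^2r$. In particular, $\Omega$ resolves no $N>36Cr$.*

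A *growth class* is a family $\mathcal G$ of nondecreasing functions $[1,\infty)\to[1,\infty)$ with two properties. It contains $t\mapsto Ct$ for each $C\ge1$, and every composition of two members is bounded by a member. A function is *of class* $\mathcal G$ if it is bounded by a member. Examples are the linear rates, the rates $Ct\log^\beta(et)$, the polynomial rates, and all finite rates.

For a sequence $(\omega_k)$, put
$$m_{d,\beta}(r)=\min\{M:B_d(\Omega_M,r)\ge\beta\},\qquad D_{\mathcal G}=\sup\{d>0:m_{d,1}\text{ is of class }\mathcal G\},$$
with $\min\emptyset=\infty$ and $\sup\emptyset=0$.

**Theorem 2.3.** *Let $(\omega_k)$ be any sequence of distinct real numbers, and let $\mathcal G$ be a growth class.*

*(i) If $a<D_{\mathcal G}$, then $\Theta$ is of class $\mathcal G$.*

*(ii) If $a>D_{\mathcal G}$ and (W3) holds, then $\Theta$ is not of class $\mathcal G$. Moreover, no family of maps satisfies (2.2) for every $N$, with a fixed $K$, using the sets $\Omega_{M(N)}$ for a function $M(N)$ of class $\mathcal G$.*

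*(iii) For the class of linear rates, $D_{\mathcal G}$ equals*
$$D_{\rm lin}=\sup_{\delta>0}\ \liminf_{M\to\infty}\ \max_{|x|\le M/\delta}\frac{\#(\Omega_M\cap[x-\delta M,x+\delta M])}{2\delta M}. \tag{2.3}$$

*(iv) For the class of all finite rates and a discrete sequence, $D_{\mathcal G}=D_{BM}$.*

Formula (2.3) resembles Pólya's maximal density, with a lower limit in place of the upper one.

### 2.3 Frequencies in a given band

**Corollary 2.4.** *Let $0<\delta<1$. There is a constant $C$, depending only on $\delta$, $a$ and $A$, such that for every real $\epsilon\in(0,\delta/a]$ the set*
$$\{\epsilon k:-\lfloor M/2\rfloor\le k\le\lceil M/2\rceil-1\}$$
*resolves $N$ whenever $M\ge CN$.*

In a narrow enough band, no regularity of the samples is needed. Let $c_*=1.508879\ldots$ be the positive root of
$$\log\big(c+\sqrt{1+c^2}\big)=\sqrt{1+c^{-2}},$$
and put $\theta_*=1/(\pi c_*)=0.2109\ldots$. For comparison, $M$ consecutive samples at the Nyquist spacing occupy the band $|\omega|\le\theta M/a$ with $\theta=1/2$.

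**Theorem 2.5.** *(i) If $0<\theta<\theta_*$, there is $c>0$ such that, for all large $M$, every set of $M$ frequencies in $[-\theta M/a,\theta M/a]$ resolves every $N\le cM$.*

*(ii) If $\theta>\theta_*$ and (W3) holds, there is $N_0$ such that, for all large $M$, some set of $M$ frequencies in this band does not resolve $N_0$.*

### 2.4 Discussion

**Sequences with a linear rate.** Suppose that $(\omega_k)$ is ordered by modulus and has finite densities $D_+$ and $D_-$ on the two half-lines. Then (2.3) gives $D_{\rm lin}=\max(D_+,D_-)$.

Hence the positive frequencies $\epsilon,2\epsilon,\dots$ alone give a linear rate when $\epsilon<1/a$, even for complex $f$. So, almost surely, does a Poisson process of intensity greater than $1/\epsilon_0=a$, where $\epsilon_0$ is the Nyquist spacing, although its gaps are unbounded. If $\omega_k=o(k)$, and in particular if the sequence is bounded, then $D_{\rm lin}=\infty$.

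**The role of exact samples.** As in [14], stability refers to perturbations of the signal, not to noise in the data. For small $\epsilon$, some combinations of $w_1,\dots,w_N$ in Corollary 2.4 have exponentially small samples [4]. Any method that recovers them exactly is therefore very sensitive to noise. Our results show that the factor $1/\epsilon$ in [4] is the price of robustness to noise, and is not needed for the guarantee of [14].

## 3 Links with approximation by exponentials

Let $E(\Omega)$ be the supremum, over all $g$ with $\|g\|_\infty+\operatorname{Lip}(g)\le1$, of the distance in $C(I)$ from $g$ to $\operatorname{span}\{e^{-2\pi i\omega t}:\omega\in\Omega\}$. The estimates behind Theorem 2.2 also decide when Jackson's theorem holds for nonharmonic exponentials.

**Corollary 3.1.** *For a sequence of distinct real frequencies, $E(\Omega_M)=\mathcal O(1/M)$ holds if $a<D_{\rm lin}$ and fails if $a>D_{\rm lin}$.*

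Kahane showed that a sequence of density zero can be complete on every interval; see [12]. Corollary 3.1 shows that ordinary density, when it exists, is nevertheless what governs completeness at the Jackson rate.

## 4 Proofs

### 4.1 The null space

Fix a Schwartz function $\chi$ such that $0\le\hat\chi\le1$, $\hat\chi=1$ on $[-\frac12,\frac12]$, and $\hat\chi=0$ outside $[-1,1]$. Put $\chi_s(t)=s\chi(st)$. Since $\int\chi=1$ and $\int\chi'=0$, applying (W2) term by term gives, for $h\in\mathcal W$,
$$\|h-h*\chi_s\|_{L^1}\le Cs^{-1/2}\|h\|_{\mathcal W},\qquad \|h*(\chi_s)'\|_{L^1}\le Cs^{1/2}\|h\|_{\mathcal W}. \tag{4.1}$$
Also $\|h\|_{L^1}\le\sqrt a\,\|h\|_{\mathcal W}$.

**Lemma 4.1.** *(i) Let $r\ge1$, and suppose that*
$$\text{every }F\in\mathcal B_a\text{ vanishing on }\Omega\text{ satisfies }|F|\le e^{-r}\text{ on }[-r,r]. \tag{4.2}$$
*Then $\Omega$ resolves every $N\le cr$.*

*(ii) Assume (W3). Let $h\in C^1(\mathbb R)$ be nonzero and supported in $I$, with $\hat h|_\Omega=0$ and $\|h'\|_{L^1}\le L\|h\|_{\mathcal W}$. Then (2.2) implies $N\le(AKL)^2$.*

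*Proof.* (i) By decreasing $c$, we may assume that $r$ is large. Let $h\in\mathcal W$ satisfy $\hat h|_\Omega=0$. By (4.2) and Fourier inversion, $|h*\chi_r|\le2re^{-r}\|h\|_{L^1}$. Integrating over $I$ and using (4.1),
$$\|h\|_{L^1}\le Cr^{-1/2}\|h\|_{\mathcal W}+2are^{-r}\|h\|_{L^1}.$$
We absorb the last term and apply (W1). For $N\le cr$,
$$\|P_Nh\|_{\mathcal W}\le A\sqrt N\|h\|_{L^1}\le C\sqrt{N/r}\,\|h\|_{\mathcal W}\le\tfrac13\|h\|_{\mathcal W}.$$
Now let $g$ solve (2.1) and put $h=g-f$. Since $\|g\|_{\mathcal W}\le\|f\|_{\mathcal W}$,
$$\|P_N^\perp h\|_{\mathcal W}\le\|P_Nh\|_{\mathcal W}+2\|P_N^\perp f\|_{\mathcal W}.$$
Hence $\|h\|_{\mathcal W}\le\frac23\|h\|_{\mathcal W}+2\|P_N^\perp f\|_{\mathcal W}$, as required.

(ii) By (W3), $h\in\mathcal W$. Taking $f=0$ in (2.2) gives $\Delta(0)=0$. Taking $f=h$ then gives $\|h\|_{\mathcal W}\le KAN^{-1/2}L\|h\|_{\mathcal W}$. □

### 4.2 Elementary properties of $B_d$

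**Lemma 4.2.** *(a) If $\#\Omega=M$, then $T_d(\Omega)$ lies in $\{y\le M/(2d)\}$ and has area at most $M^2/(2d^2)$. In particular, $B_d(\Omega,r)\le M^2/(2d^2r^2)$.*

*(b) The strip $0<y<y_0$ contributes at most $\pi y_0/r$ to $B_d(\Omega,r)$.*

*(c) Let $d<d'$ and $(x,y)\in T_{d'}(\Omega)$. Then $T_d(\Omega)$ contains a box lying above the middle half of $[x-y,x+y]$ and contributing at least $cy^2/(r^2+x^2+y^2)$.*

*(d) If $\Lambda$ is discrete and $B_d(\Lambda,1)<\infty$, then $D_{BM}(\Lambda)\le d$.*

*Proof.* For (a), note that $\int\#(\Omega\cap[x-y,x+y])\,dx=2yM$. So each horizontal section of $T_d(\Omega)$ has length at most $M/d$. Part (b) follows by integration.

For (c), choose $\eta\in(0,\frac12]$ with $(1+2\eta)d\le d'$, and take the box
$$|x'-x|\le\eta y,\qquad(1+\eta)y\le y'\le(1+2\eta)y.$$
Each of its intervals contains $[x-y,x+y]$, and so has density at least $d$.

For (d), suppose that (1.1) holds with some $d'>d$. The boxes given by (c) are disjoint. The $k$th contributes at least $c\min\{1,|J_k|^2/(1+\operatorname{dist}(0,J_k)^2)\}$, and these numbers have infinite sum. □

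### 4.3 Sets for which $B_d$ is large

**Proposition 4.3.** *Let $d>a$. There is $c_0>0$ such that, for every finite $\Omega$, every $r>0$ and every $F\in\mathcal B_a$ vanishing on $\Omega$,*
$$|F(\xi)|\le\exp\big(r(\pi a-c_0B_d(\Omega,r))\big),\qquad-r\le\xi\le r.$$

*Proof.* Assume $F\not\equiv0$, and put $\varphi=-\log|F|\ge0$ on $\mathbb R$.

*Step 1: a single interval.* We claim that
$$\int_{x-2y}^{x+2y}\varphi\ge cy^2,\qquad(x,y)\in T_d(\Omega). \tag{4.3}$$
Choose $\eta\in(0,1)$ and $\gamma_0>0$ so small that $c_1=d\gamma_0-a(1+\eta)\sinh\gamma_0>0$. For $y\le s\le(1+\eta)y$, let $m(\gamma)$ be the mean of $\log|G|$ on $|\zeta|=e^\gamma$, where
$$G(\zeta)=F\big(x+s(\zeta+\zeta^{-1})/2\big).$$
The function $m$ is even and convex. By Jensen's formula, its slope jumps at $0$ by the number of zeros of $G$ on the unit circle, which is at least $4dy$. Hence $m(\gamma_0)\ge m(0)+2dy\gamma_0$. On the other hand, $F\in\mathcal B_a$ gives $m(\gamma_0)\le2as\sinh\gamma_0$. Therefore
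$$\int_{-s}^s\frac{\varphi(x+t)\,dt}{\pi\sqrt{s^2-t^2}}=-m(0)\ge2c_1y.$$
Integrate this over $s\in[y,(1+\eta)y]$. For $|t|<2y$, the integral of $(s^2-t^2)^{-1/2}$ over $\max(y,|t|)<s<2y$ is at most $2\sqrt2$. This proves (4.3).

*Step 2: summation.* We claim that
$$B_d(\Omega,r)\le C\int\frac{\varphi(t)\,dt}{r^2+t^2}. \tag{4.4}$$
First consider the points of $T_d(\Omega)$ with $y\le(r+|x|)/12$. By Vitali's lemma we can choose points $(x_k,y_k)$ among them with two properties. The intervals $(x_k-2y_k,x_k+2y_k)$ are disjoint, and the boxes $\{|x-x_k|\le6y_k,\ y\le2y_k\}$ cover all the points under consideration.

On the base of the $k$th box, $r+|x|$ is comparable to $r+|x_k|$. So these points contribute at most $C\sum_ky_k^2/(r+|x_k|)^2$. By (4.3) and disjointness, this is bounded by the right side of (4.4).

The remaining points have $y>r/12$ and $|x|<12y$. Divide them into layers $Y<y\le2Y$, where $Y=2^lr/12$ and $l\ge0$. Each layer contributes at most $C$. If a layer is nonempty, (4.3) gives $1\le CY^{-2}\int_{|t|\le28Y}\varphi$. Since
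$$\sum_YY^{-2}\mathbf 1_{\{|t|\le28Y\}}\le\frac C{r^2+t^2},$$
the estimate (4.4) follows.

*Step 3: conclusion.* The functions $F(z)e^{\pm\pi iaz}$ are bounded in the upper and lower half-planes respectively. Hence, for $y\ne0$,
$$\log|F(x+iy)|\le\pi a|y|-\frac1\pi\int\frac{|y|\,\varphi(t)\,dt}{(x-t)^2+y^2}.$$
On the circle $|z-\xi|=r$ we have $\log|F|\le\pi ar$. On the two thirds of this circle where $|y|\ge r/2$, the last display and (4.4) improve the bound to $\pi ar-crB_d(\Omega,r)$. The sub-mean value inequality finishes the proof. □

### 4.4 Sets for which $B_d$ is small

We first obtain a uniform statement at the scale $r=1$.

**Lemma 4.4.** *Let $0<d<b$. There are $\kappa\in(0,1)$ and $R\ge1$ with the following property. If $\Lambda\subset\mathbb R\setminus(-R,R)$ is finite and $B_d(\Lambda,1)\le\kappa$, then some $F\in\mathcal B_b$ vanishes on $\Lambda$ and has $|F(i)|\ge\kappa$.*

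*Proof.* Suppose not, and fix $d<d'<b$. We can then choose, one after another, finite sets $\Lambda_k\subset\mathbb R\setminus(-k,k)$ such that:

- $B_d(\Lambda_k,1)\le2^{-k}$;
- every $F\in\mathcal B_b$ vanishing on $\Lambda_k$ has $|F(i)|<2^{-k}$;
- the distance from $\Lambda_k$ to the earlier sets exceeds $n_k/(d'-d)$, where $n_k$ is their total number of points.

Their union $\Lambda$ is discrete. Let $J$ be an interval with $\#(\Lambda\cap J)\ge d'|J|>0$, and let $k$ be the last index for which $J$ meets $\Lambda_k$. Either $J$ meets no earlier set, or $|J|\ge n_k/(d'-d)$. In both cases $\#(\Lambda_k\cap J)\ge d|J|$.

Thus $T_{d'}(\Lambda)\subset\bigcup_kT_d(\Lambda_k)$, and so $B_{d'}(\Lambda,1)\le1$. By Lemma 4.2(d) and Theorem 1.1, some nonzero $F\in\mathcal B_b$ vanishes on $\Lambda$. After dividing by a power of $z-i$ and by a constant, we may assume that $F(i)\ne0$. This contradicts the second property for large $k$. □

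To pass to a general scale $q$, we split the frequencies into $q$ interlacing sets. The loss is exponential in $q$, and it will be recovered in Proposition 4.6.

**Lemma 4.5.** *Let $0<d<b$. There are $c,C$ such that, if $q\in\mathbb N$, $\Omega$ is finite and $B_d(\Omega,q)\le c$, then some $F\in\mathcal B_b$ vanishes on $\Omega$ and has $|F(iq)|\ge e^{-Cq}$.*

*Proof.* Fix $d<d'<b'<b$ and put $y_0=1/(2(d'-d))$. Take $\kappa$ and $R$ from Lemma 4.4 for the pair $d',b'$. Enlarge $R$ so that $0<2y_0/(R-y_0)\le\kappa/2$, and let $c=\min(\kappa/2,1/6)$.

List the points of $\Omega\setminus(-qR,qR)$ in increasing order, and split them into $q$ classes according to the index modulo $q$. Let $\Lambda$ be one of these classes, scaled by $1/q$. If $(x,y)\in T_{d'}(\Lambda)$ and $y\ge y_0$, then
$$\#(\Omega\cap[qx-qy,qx+qy])\ge q(2d'y-1)\ge2dqy,$$
so $(qx,qy)\in T_d(\Omega)$. If $(x,y)\in T_{d'}(\Lambda)$ and $y<y_0$, then $|x|\ge R-y_0$. Consequently,
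$$B_{d'}(\Lambda,1)\le B_d(\Omega,q)+\frac{2y_0}{R-y_0}\le\kappa.$$
Let $F_\Lambda$ be given by Lemma 4.4. The product of the $q$ functions $F_\Lambda(z/q)$ lies in $\mathcal B_{b'}$ and vanishes on $\Omega\setminus(-qR,qR)$. Its modulus at $iq$ is at least $\kappa^q$.

Let $n=\#(\Omega\cap(-qR,qR))$. Then $n\le6dqR$. Otherwise $T_d(\Omega)$ would contain the box $|x|\le qR$, $2qR\le y\le3qR$, which contributes at least $2/11>c$.

If $n\ge1$, put $\tau=(b-b')/n$ and multiply the product by $\prod\sin(\pi\tau(z-\omega))$, taken over these $n$ points. The result lies in $\mathcal B_b$ and vanishes on $\Omega$. At $iq$, each new factor has modulus at least $\sinh(\pi\tau q)\ge\pi(b-b')/(6dR)$. Since there are at most $6dRq$ factors, the lemma follows. □

**Proposition 4.6.** *Let $0<d<a$. There are $c,C$ with the following property. If $r\ge1$, $\Omega$ is finite and $B_d(\Omega,r)\le c$, then there are $s\in[1,Cr]$ and a nonzero $h\in C^1(\mathbb R)$, supported in $I$, such that $\hat h|_\Omega=0$ and*
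$$\|h'\|_{L^1}\le\|h*(\chi_s)'\|_{L^1}+a\|h\|_{L^1}. \tag{4.5}$$

*Proof.* Fix $d<b<a$, and put $\eta=a-b$ and $q=\lceil r\rceil+3$. With $F$ from Lemma 4.5, define
$$G(z)=F(z)\left(\frac{\sin(\pi\eta z/q)}{\pi\eta z/q}\right)^q.$$
Then $G\in\mathcal B_a$, and $|G(\xi)|\le(q/(\pi\eta|\xi|))^q$ on $\mathbb R$. By the Paley–Wiener theorem, $G=\hat h$ for some $h\in C^1(\mathbb R)$ supported in $I$. Moreover,
$$\|h\|_{L^1}\ge e^{-\pi aq}|G(iq)|\ge e^{-C_1q}.$$
Let $s=2Lq$ with $L\ge1$. Then
$$\|h'-h*(\chi_s)'\|_{L^\infty}\le\int_{|\xi|>Lq}2\pi|\xi||G(\xi)|\,d\xi\le\frac{4\pi L^2q^2}{q-2}(\pi\eta L)^{-q}.$$
For a sufficiently large constant $L$, this is at most $e^{-C_1q}$ for every $q\ge4$. Since $h'$ is supported in $I$, (4.5) follows. □

### 4.5 Proofs of Theorem 2.2 and Corollary 2.4

*Proof of Theorem 2.2.* If $B_d(\Omega,r)\ge(\pi a+1)/c_0$, then Proposition 4.3 gives (4.2). Lemma 4.1(i) now gives part (i).

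For part (ii), take $h$ from Proposition 4.6. It lies in $\mathcal W$ by (W3). By (4.5) and (4.1), $\|h'\|_{L^1}\le C\sqrt r\,\|h\|_{\mathcal W}$, and we apply Lemma 4.1(ii). □

*Proof of Corollary 2.4.* Fix $a<d<a/\delta$. An interval of length $2y$ that contains $0$ either contains an extreme sample or lies between the two extreme samples. It therefore contains at least $\min(M/2,\,2y/\epsilon-1)$ samples.

This number is at least $2dy$ for $y_0\le y\le M/(4d)$, where $y_0=1/(2(a/\delta-d))$. Hence, for $y_0\le r\le M/(4d)$,
$$B_d(\Omega,r)\ge\int_r^{M/(4d)}\frac{2y}{3y^2}\,dy=\frac23\log\frac M{4dr}.$$
Apply Theorem 2.2(i) with $r=\max(y_0,CN)$. □

## 5 Proofs of Theorem 2.3, Corollary 3.1 and Theorem 2.5

### 5.1 Preliminary results

The thresholds in the two halves of Theorem 2.2 are different. The next lemma shows that a growth class does not see this difference.

**Lemma 5.1.** *If $m_{d,\beta}$ is of class $\mathcal G$ for one $\beta>0$, then it is of class $\mathcal G$ for every $\beta>0$.*

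*Proof.* Suppose that $m_{d,\beta}$ is of class $\mathcal G$, and put $L=\max(1,1/(d\sqrt\beta))$. Starting from $r_0=r$, define
$$M_j=m_{d,\beta}(r_j),\qquad r_{j+1}=LM_j.$$
Lemma 4.2(a) gives $r_j\le r_{j+1}$ and $B_d(\Omega_{M_j},r_{j+1})\le\beta/2$. It follows that $M_{j+1}>M_j$, and that the set $T_d(\Omega_{M_{j+1}})\setminus T_d(\Omega_{M_j})$ contributes at least $\beta/2$ to $B_d(\Omega_{M_{j+1}},r_{j+1})$.

This contribution only grows when $r_{j+1}$ is replaced by $r$. The sets are disjoint, so $B_d(\Omega_{M_j},r)\ge j\beta/2$. For each fixed $j$, the function $r\mapsto M_j$ is of class $\mathcal G$, because the class is closed under composition. □

We also need the following result from [9, formulas (5), (6) and (14)]. The Riesz measure of a subharmonic function $v$ is $\Delta v/2\pi$.

**Theorem 5.2 (Eremenko–Yuditskii).** *If $v$ is subharmonic in $\mathbb C$, $v(z)\le|\operatorname{Im}z|$ and $v(0)=0$, then its Riesz measure gives the closed unit disc mass at most $c_*$. Equality is attained by a function*
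$$v_0(z)=\int_0^\infty\log|1-z^2/t^2|\,d\nu(t),$$
*where $\nu$ is nondecreasing and right-continuous, $\nu=0$ on $[0,1)$, $\nu(1)=c_*/2$ and $\nu(t)=\mathcal O(t)$.*

The bound is proved in [9] for even $v$, and the general case follows by taking the even part. In the upper half-plane, the extremal function is
$$v_0(z)=\operatorname{Im}\int_0^z\frac{\zeta\sqrt{\zeta^2-1-c_*^2}}{\zeta^2-1}\,d\zeta .$$

### 5.2 Proofs of Theorem 2.3 and Corollary 3.1

*Proof of Theorem 2.3.* (i) Choose $d>a$ such that $m_{d,1}$ is of class $\mathcal G$. By Theorem 2.2(i), $\Theta(N)\le m_{d,C}(CN)$. This is of class $\mathcal G$ by Lemma 5.1.

(ii) Suppose that such a family of maps exists, and let $0<d<a$. By Theorem 2.2(ii),
$$m_{d,1/C}(r)\le M(\lfloor CK^2r\rfloor+1).$$
Lemma 5.1 gives $D_{\mathcal G}\ge d$. Hence $D_{\mathcal G}\ge a$, a contradiction.

(iii) Let $0<d<D_{\rm lin}$. There are $\delta>0$ and $d'>d$ such that, for all large $M$, the set $T_{d'}(\Omega_M)$ contains a point $(x,\delta M)$ with $|x|\le M/\delta$. By Lemma 4.2(c), $B_d(\Omega_M,M)\ge\beta$ for some $\beta>0$ independent of $M$. Thus $m_{d,\beta}(r)=\mathcal O(r)$, and $D_{\mathcal G}\ge d$ by Lemma 5.1.

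Conversely, suppose that $m_{d,1}(r)\le Lr$. Then $B_d(\Omega_M,M/L)\ge1$ for $M\ge L$. By Lemma 4.2(a) and (b), the regions $y<\eta M$ and $|x|>M/\eta$ together contribute at most $\pi\eta L+\eta^2/(2d^2)$. This is less than $1$ for a small fixed $\eta$. So $T_d(\Omega_M)$ contains a point with
$$\eta M\le y\le M/(2d),\qquad|x|\le M/\eta.$$
Cover $[x-y,x+y]$ by $\lceil y/(\delta M)\rceil$ intervals of length $2\delta M$. On one of them, $\Omega_M$ has density at least $d/(1+\delta/\eta)$. For small $\delta$, its centre has modulus at most $M/\delta$. Letting $\delta\to0$ gives $D_{\rm lin}\ge d$.

(iv) Let $\Omega$ be the whole sequence. By monotone and dominated convergence, $m_{d,1}$ is everywhere finite exactly when $B_d(\Omega,1)=\infty$.

If $B_d(\Omega,1)<\infty$, then $D_{BM}\le d$ by Lemma 4.2(d). If $B_d(\Omega,1)=\infty$ and $b<d$, then Proposition 4.3, applied with $b$ in place of $a$ to the sets $\Omega_M$, shows that no nonzero $F\in\mathcal B_b$ vanishes on $\Omega$. Theorem 1.1 then gives $D_{BM}\ge d$. □

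*Proof of Corollary 3.1.* If $a<D_{\rm lin}$, then Theorem 2.3(iii), Lemma 5.1 and Proposition 4.3 give (4.2) for $\Omega_M$ with $r=cM$ and $M$ large. Let $\mu$ be a measure on $I$ of total variation $1$ with $\hat\mu|_{\Omega_M}=0$. Extend a function $g$ with $\|g\|_\infty+\operatorname{Lip}(g)\le1$ to a Lipschitz function supported in a fixed neighbourhood of $I$. Then
$$\Big|\int g\,d\mu\Big|\le\|g-g*\chi_r\|_\infty+\Big|\int g*\chi_r\,d\mu\Big|\le C/r+Cre^{-r}.$$
By duality, $E(\Omega_M)=\mathcal O(1/M)$.

Conversely, let $d<a$ and $r\ge1$, and suppose that $B_d(\Omega_M,r)\le c$. The function $h$ of Proposition 4.6 satisfies $\|h'\|_{L^1}\le Cr\|h\|_{L^1}$. Let $g$ be the moving average of $\overline{\operatorname{sgn}h}$ over windows of length $1/(2Cr)$. Then $|g|\le1$, $\operatorname{Lip}(g)\le4Cr$ and $|\int gh|\ge\frac12\|h\|_{L^1}$. Since $h$ annihilates the exponentials, $E(\Omega_M)\ge c'/r$.

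Thus $E(\Omega_M)=\mathcal O(1/M)$ forces $m_{d,c}(r)=\mathcal O(r)$ for every $d<a$. By Lemma 5.1 and Theorem 2.3(iii), $D_{\rm lin}\ge a$. □

### 5.3 Proof of Theorem 2.5

(i) By Lemma 4.1(i), it suffices to prove (4.2) with $r=cM$, for some $c>0$ and all large $M$. Suppose that this fails. Then, along a sequence $M\to\infty$, there are functions $F_M\in\mathcal B_a$ with at least $M$ zeros in the band, and real points $\xi_M=o(M)$, such that $|F_M(\xi_M)|\ge e^{-o(M)}$. The subharmonic functions
$$v_M(z)=\frac{\log|F_M(\theta Mz/a)|}{\pi\theta M}$$
satisfy $v_M(z)\le|\operatorname{Im}z|$, and $v_M(x_M)\to0$ for some real $x_M\to0$.

By the compactness theorem for subharmonic functions [11, Theorem 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v\le|\operatorname{Im}z|$. The sub-mean value inequality at $x_M$ and upper semicontinuity give $v(0)=0$. Each $v_M$ has Riesz mass at least $1/(\pi\theta)$ on the compact set $[-1,1]$, and hence so does $v$. Since $1/(\pi\theta)>c_*$, this contradicts Theorem 5.2.

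(ii) Choose $b<a$ with $\pi\theta c_*b>a$, and put $L=\theta M/a$ and $p=\pi bL$. Let $H(z)=\prod_j(1-z^2/t_j^2)$, where the positive numbers $t_j$ have counting function $\lfloor p\nu(t)\rfloor$.

Fix a nonreal $z$ and put $\ell(t)=\log|1-z^2/t^2|$. Integration by parts gives
$$\log|H(z)|-pv_0(z)=\int_0^\infty\big(p\nu(t)-\lfloor p\nu(t)\rfloor\big)\ell'(t)\,dt\le\int_0^\infty\max(\ell',0)\,dt.$$
The function $s\mapsto|1-sz^2|$ is convex. So $\ell$ first decreases and then, possibly, increases to its limit $0$. Also $|1-sz^2|\ge|\operatorname{Im}z|/|z|$ for $s\ge0$. The last integral is therefore at most $\log(|z|/|\operatorname{Im}z|)$.

Consequently $F(z)=H(z/L)$ satisfies
$$F(0)=1,\qquad|F(z)|\le\frac{|z|}{|\operatorname{Im}z|}e^{\pi b|\operatorname{Im}z|}.$$
The sub-mean value inequality on circles of radius $1$ gives $|F(z)|\le C(1+|z|)e^{\pi b|\operatorname{Im}z|}$ everywhere, with $C$ independent of $M$. At each of the points $\pm L$, the function $F$ has a zero of order $n=\lfloor pc_*/2\rfloor$. By the choice of $b$, we have $2n\ge M$ for large $M$.

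Fix a smooth function $g$ of integral $1$, supported in $[-(a-b)/2,(a-b)/2]$, and put $G=F\hat g$. Then $G(0)=1$ and $\int|\xi||G(\xi)|\,d\xi\le C$.

Now replace the factor $(z-L)^n(z+L)^n$ of $G$ by a monic polynomial with $2n$ distinct zeros in $(-L,L)$, half of them near $L$ and half near $-L$. If these zeros are close enough to $\pm L$, then dominated convergence shows that the new function has modulus at least $1/2$ at $0$, and that the integral is at most $2C$.

By the Paley–Wiener theorem, the new function is $\hat h$ for some smooth $h$ supported in $I$. This $h$ satisfies
$$\|h'\|_{L^1}\le C',\qquad\|h\|_{\mathcal W}\ge a^{-1/2}\|h\|_{L^1}\ge\frac1{2\sqrt a}.$$
Let $\Omega$ consist of any $M$ of the $2n$ zeros. By Lemma 4.1(ii), $\Omega$ does not resolve $N_0$, for some $N_0$ independent of $M$. □

## 6 An example

Let $J_k=[2^k,(1+k^{-1/2})2^k]$ for $k\ge1$. Let the sequence consist of all integers together with the half-integers in $\bigcup_kJ_k$, ordered by modulus. It has density $1$ on each half-line, so $D_{\rm lin}=1$. We assume (W3).

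Fix $1<d<2$. We claim that, for large $r$,
$$c\sum_{r\le2^k\le M/10}\frac1k\le B_d(\Omega_M,r)\le\frac C{\log r}+C\sum_{r\le2^k\le M}\frac1k. \tag{6.1}$$
For the lower bound, apply Lemma 4.2(c) to the intervals $J_k$ with $r\le2^k\le M/10$. All points of the sequence in these intervals belong to $\Omega_M$.

For the upper bound, intervals of bounded length contribute $\mathcal O(1/r)$. A longer interval $J$ of density at least $d$ contains at least $(d-1)|J|/2$ half-integers of $\Omega_M$. Let $J_k$ be the last block that supplies one of them. Then $2^k\le M$ and $|J|\le C2^k/\sqrt k$. The intervals with a given $k$ therefore contribute at most $Ck^{-1}\min(1,4^k/r^2)$, and summing gives (6.1).

For $M=\lfloor r^\beta\rfloor$ with $\beta>1$, both sums in (6.1) tend to $\log\beta$ as $r\to\infty$. For $d>2$, only intervals of bounded length occur, so $B_d(\Omega_M,r)=\mathcal O(1/r)$ uniformly in $M$. Theorems 2.2 and 2.3 now give three regimes.

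| Length of $I$ | Sampling rate for large $N$ |
|---|---|
| $a<1$ | $\Theta(N)=\mathcal O(N)$ |
| $1<a<2$ | $N^{\beta_1}\le\Theta(N)\le N^{\beta_2}$ for some $1<\beta_1<\beta_2<\infty$ |
| $a>2$ | $\Theta(N)=\infty$ |

In the middle range, a set of added samples of density zero makes the scheme converge. It does so at a polynomial cost that no other method with the guarantee (2.2) can reduce to a linear one.

## 7 Concluding remarks

For exact samples, the sampling rate of consistent $\ell^1$ wavelet reconstruction is governed by a family of densities, one for each growth class. The family runs from the explicit density (2.3), for linear rates, to the Beurling–Malliavin density, for convergence alone. Under (W3), no other reconstruction method with the guarantee (2.2) has a larger critical length in any class.

Three limitations remain. The cases $a=D_{\mathcal G}$ and $\theta=\theta_*$ are not decided. The constants obtained from Lemma 4.4 and in Theorem 2.5(i) come from arguments by contradiction and are not explicit. The proofs count zeros of entire functions of one variable, and we make no claim in higher dimensions.
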